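\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\lb}{\underline{\theta}}

\title{Reward Biasing Through Convexity: Short Proofs of the RBMLE Regret Bounds for Stochastic Multi-Armed Bandits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Liu, Hsieh, Hung, Bhattacharya and Kumar showed that reward-biased maximum likelihood estimation (RBMLE) has logarithmic regret in stochastic multi-armed bandits. Their bounds cover a bias tuned to the minimum gap and, for sub-Gaussian rewards, a bias that estimates the gap from the data. We give short, self-contained proofs of all these bounds, with equal or smaller constants. The RBMLE index is the slope of a chord of a convex function, and one supporting line bounds the index of the best arm from below, however often that arm has been pulled. For sub-Gaussian rewards, one linear inequality between exploration bonuses handles both the tuned and the adaptive bias. The only probabilistic tool is Chernoff's bound. The argument also removes the assumption that the means of the Exponential Family are bounded below.
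\end{abstract}

\section{Introduction}

A controller that acts as if its maximum likelihood estimate were correct may never collect the data that would correct it. \citet{kb} remedied this by tilting the likelihood toward parameters that promise a larger optimal reward. \citet{liu} applied this method, RBMLE, to stochastic bandits. Their main result, stated in their Propositions 2--6, is a finite-time $O(\log T)$ regret bound when the tilt has size $\alpha(t)=C_\alpha\log t$. In the first four of these propositions $C_\alpha$ is a sufficiently large constant. In the last it is learned online.

The original proofs study the index by differentiation and L'H\^opital's rule. They then establish four lemmas comparing the indices of two arms in various ranges of their pull counts, and take union bounds over pairs or $N$-tuples of counts. The contributions of this paper are as follows.
\begin{enumerate}
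\item We write the index as a chord slope. Its monotonicity is then immediate, and a supporting line replaces the three-case analysis of the best arm. The resulting bound holds for every one-parameter Exponential Family, under a weaker condition on $C_\alpha$ (Proposition~\ref{p:exp}).
\item For sub-Gaussian rewards we derive a single linear inequality, (\ref{e:linear}), that the chosen arm must satisfy. It yields both the bound for constant $C_\alpha$ and the bound for the adaptive algorithm (Propositions~\ref{p:gauss} and~\ref{p:adapt}).
\item We confine the probability to one counting lemma, which treats each arm separately and serves all the settings, including sub-Exponential rewards (Proposition~\ref{p:subexp}).
\end{enumerate}
No result of \citet{liu} is used. Complete proofs are in the Appendix.

\section{Problem Setup}

There are $N\ge2$ arms. Each pull of arm $i$ gives an independent copy of a reward $X_i$ with mean $\theta_i$, where $\theta_1>\theta_2\ge\dots\ge\theta_N$. Put $\Delta_i=\theta_1-\theta_i$ and $\Delta=\Delta_2$. If $N_a(T)$ counts the pulls of arm $a$ in $T$ rounds, the regret is
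\[
\mathcal R(T)=\sum_{a=2}^N\Delta_a\,\E[N_a(T)].
\]
Each arm is pulled once in the first $N$ rounds, so that the indices are defined. In a round $t>N$, we write $n_i$ and $p_i$ for the pull count and empirical mean of arm $i$ before the decision, and $\alpha=\alpha(t)>0$ for the bias. Ties are broken arbitrarily.

\section{The RBMLE Policy and its Index}

Consider a non-degenerate Exponential Family with densities $A(x)\exp(\eta x-F(\eta))$, where $\eta$ ranges over an interval $\mathcal N$. Its means form the interval $\Theta=\dot F(\mathcal N)$, on which $g:=\dot F^{-1}$ is strictly increasing. Let $L(\eta_1,\dots,\eta_N)$ be the likelihood of the rewards seen so far. RBMLE maximizes $\log L+\alpha\eta_i$ jointly over the parameters and the arm. That is, it pulls an arm $i$ that maximizes
\begin{equation}\label{e:rbmle}
\sup_{\eta\in\mathcal N^N}\{\log L(\eta)+\alpha\eta_i\}.
\end{equation}

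\subsection{The Index as a Chord Slope}

Define the convex conjugate of $F$ and, for $k>0$, the slope of its chord over $[\nu,\nu+1/k]$:
\[
\Phi(x)=\sup_{\eta\in\mathcal N}\{\eta x-F(\eta)\}\in(-\infty,\infty],
\qquad
\xi(k;\nu)=k\big[\Phi(\nu+1/k)-\Phi(\nu)\big].
\]
If $\Phi(\nu)=\infty$, set $\xi(k;\nu)=-\infty$ for $\nu$ below $\Theta$ and $\xi(k;\nu)=+\infty$ for $\nu$ above $\Theta$.

\begin{prop}\label{p:index}
RBMLE pulls an arm with the largest index $J_i:=\xi(n_i/\alpha;p_i)$.
\end{prop}

For $x\in\Theta$ we have $\Phi(x)=xg(x)-F(g(x))$, so $\alpha J_i$ is the index in Proposition~1 of \citet{liu}, and $\xi$ is their function of the same name. For Gaussian rewards $\Phi(x)=x^2/(2\sigma^2)$, and $\sigma^2J_i$ equals the \emph{Gaussian index}
\begin{equation}\label{e:gindex}
p_i+b_i,\qquad b_i:=\frac{\alpha}{2n_i}.
\end{equation}

\begin{remark}
For $x$ above $\Theta$, the supremum defining $\Phi(x)$ is reached or approached at the upper end of $\mathcal N$. This is the clipping in the general formula of Liu et al. For Bernoulli rewards it gives $J_i=+\infty$ when $p_i+\alpha/n_i>1$. Their Corollary~1 clips after simplifying and obtains a finite value there, which does not agree with (\ref{e:rbmle}). Our bounds, like their Proposition~2, concern the general formula.
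\end{remark}

\subsection{Properties of the Index}

For $\theta\in\Theta$, the line $x\mapsto g(\theta)x-F(g(\theta))$ lies below $\Phi$ and touches it at $\theta$. The height of $\Phi$ above this line is
\[
D(x,\theta):=\Phi(x)-g(\theta)x+F(g(\theta))\ge0.
\]
For $x\in\Theta$ this is the KL divergence between the members of the family with means $x$ and $\theta$. Following Liu et al., put $K^*(\theta,\nu)=\inf\{k>0:\xi(k;\nu)<g(\theta)\}$.

\begin{lemma}\label{l:chord}
Let $\theta\in\Theta$.
\begin{enumerate}
\item[(i)] $\xi(k;\nu)$ is nonincreasing in $k$ and nondecreasing in $\nu$.
\item[(ii)] $\xi(k;\nu)\ge g(\theta)-kD(\nu,\theta)$. In particular, $\xi(k;\theta)\ge g(\theta)$.
\item[(iii)] $K^*(\theta,\nu)\le1/(\theta-\nu)$ if $\nu\in\Theta$ and $\nu<\theta$.
\end{enumerate}
\end{lemma}

By (i), the inequality $\xi(k;\nu)<g(\theta)$ holds for $k>K^*(\theta,\nu)$ and fails for $k<K^*(\theta,\nu)$. Also, $K^*(\theta,\nu)$ is nonincreasing in $\theta$ and nondecreasing in $\nu$.

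\section{Regret Analysis}

Let $\Lambda_i(x)=\sup_{\lambda\in\mathbb R}\{\lambda x-\log\E e^{\lambda X_i}\}$ be the rate function of arm $i$. It is convex and nonnegative and vanishes at $\theta_i$, so it is monotone on each side of $\theta_i$.

\begin{definition}
A round $t>N$ is \emph{typical} if $n_i\Lambda_i(p_i)\le4\log t$ for every arm $i$.
\end{definition}

The next lemma reduces each regret bound to a deterministic statement about one typical round.

\begin{lemma}\label{l:count}
Fix a policy, an arm $a$ and a number $Q\ge0$. If $n_a\le Q$ in every typical round $t\le T$ in which $a$ is pulled, then $\E[N_a(T)]\le Q+\frac32$.
\end{lemma}

\subsection{Regret with a Constant $C_\alpha$}

In this subsection $\alpha(t)=C_\alpha\log t$. Fix $\varepsilon\in(0,1)$, and for $a\ge2$ put
\[
m=\theta_1-\frac{\varepsilon\Delta}2,\qquad
u_a=\theta_a+\frac{\varepsilon\Delta_a}2,\qquad
v_a=\theta_1-\frac{\varepsilon\Delta_a}2,
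\]
so that $\theta_a<u_a<v_a\le m<\theta_1$.

\subsubsection{Exponential Families}

\begin{prop}\label{p:exp}
For rewards from any one-parameter Exponential Family, RBMLE with $C_\alpha\ge4/(g(\theta_1)-g(m))$ satisfies
\[
\mathcal R(T)\le\sum_{a=2}^N\Delta_a\Big[\max\Big\{\frac4{D(u_a,\theta_a)},\,C_\alpha K^*(v_a,u_a)\Big\}\log T+\frac32\Big].
\]
The condition on $C_\alpha$ holds whenever $C_\alpha\ge4/\big(D(m,\theta_1)K^*(m,\lb)\big)$ for a lower bound $\lb$ on the means.
\end{prop}

Proposition~2 of \citet{liu} assumes the latter condition and has $1+\pi^2/3$ in place of $3/2$.

\subsubsection{Gaussian and Sub-Gaussian Distributions}

\begin{definition}
A variable $X$ is \emph{$(\rho,\kappa)$-sub-Exponential} if $\E e^{\lambda(X-\E X)}\le e^{\rho^2\lambda^2/2}$ whenever $\kappa|\lambda|<1$. It is \emph{$\sigma$-sub-Gaussian} if this holds with $(\rho,\kappa)=(\sigma,0)$.
\end{definition}

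For such rewards, taking $\lambda=\pm x/(\rho^2+\kappa x)$ in the definition of $\Lambda_i$ gives
\begin{equation}\label{e:rate}
\Lambda_i(\theta_i\pm x)\ge\frac{x^2}{2(\rho^2+\kappa x)}\qquad(x>0).
\end{equation}
(If $\rho=0$, the reward is constant and the left side is infinite.)

The following lemma concerns a single round, so $\alpha$ may depend on the data.

\begin{lemma}\label{l:bonus}
Let the rewards be $\sigma$-sub-Gaussian. Suppose that the index (\ref{e:gindex}) selects $a\ne1$ in a typical round $t$ with $\alpha\ge(256\sigma^2/\Delta)\log t$. Then
\[
\text{(i)}\quad n_a\le\frac{3\alpha}{4\Delta_a},
\qquad\qquad
\text{(ii)}\quad n_a\le3n_j\max\Big\{1,\frac{\Delta_j}\Delta\Big\}\quad\text{for every arm }j.
\]
\end{lemma}

\begin{prop}\label{p:gauss}
For $\sigma$-sub-Gaussian rewards, including Gaussian rewards of variance at most $\sigma^2$, the index (\ref{e:gindex}) with $C_\alpha\ge256\sigma^2/\Delta$ satisfies
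\[
\mathcal R(T)\le\sum_{a=2}^N\Delta_a\Big[\frac{3C_\alpha}{4\Delta_a}\log T+\frac32\Big].
\]
\end{prop}

Propositions~3 and~4 of \citet{liu} have $2$ in place of $3/4$ and $2\pi^2/3$ in place of $3/2$.

\subsubsection{Sub-Exponential Distributions}

Here the index $J_i$ may come from any Exponential Family whose $\Theta$ contains $\theta_1,\dots,\theta_N$. The rewards need not belong to that family.

\begin{prop}\label{p:subexp}
Let the rewards be $(\rho,\kappa)$-sub-Exponential with values in $[\lb,\infty)$, and put $h=16(\kappa\varepsilon\Delta+2\rho^2)/(\varepsilon\Delta)^2$. If $C_\alpha K^*(m,\lb)\ge h$, then
\[
\mathcal R(T)\le\sum_{a=2}^N\Delta_a\Big[C_\alpha K^*(v_a,u_a)\log T+\frac32\Big].
\]
\end{prop}

Proposition~5 of \citet{liu} has the same condition on $C_\alpha$. Its coefficient of $\log T$ is the maximum of ours and another term, and its additive constant is $1+\pi^2/3$.

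\begin{remark}
Liu et al.\ take nonnegative rewards and call $\lb$ a lower bound on the mean. Their proof applies it to the empirical means, as we do, and their algorithms use $\lb=0$. A bound on the true means alone would not suffice in Proposition~\ref{p:subexp}. For example, let arm 1 be Bernoulli$(3/4)$, let arm 2 always pay $\lb=1/2$, and use the index of the exponential distribution, for which $\Phi(x)=-1-\log x$. With probability $1/4$ the first reward of arm 1 is $0$, and then $J_1=-\infty$ forever.
\end{remark}

\subsection{Regret with an Estimated $C_\alpha$}

Algorithm~1 of \citet{liu} does not know $\Delta$. Given $\sigma>0$ and a nonnegative function $\beta(t)$ that increases strictly to infinity, it uses the index (\ref{e:gindex}) with
\begin{gather*}
r_i=\sqrt{2\sigma^2(N+2)\log t/n_i},\qquad L_i=p_i-r_i,\qquad U_i=p_i+r_i,\\
\hat\Delta_t=\max_i\max\Big\{0,\,L_i-\max_{j\ne i}U_j\Big\},\qquad
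\alpha(t)=\min\Big\{\frac{256\sigma^2}{\hat\Delta_t},\,\beta(t)\Big\}\log t,
\end{gather*}
where $1/0=\infty$.

\begin{prop}\label{p:adapt}
Let $T_1=\min\{t\in\mathbb N:\beta(t)\ge256\sigma^2/\Delta\}$. For $\sigma$-sub-Gaussian rewards, this algorithm satisfies
\[
\mathcal R(T)\le\sum_{a=2}^N\Delta_a\Big[\max\Big\{\frac{384\sigma^2(N+2)}{\Delta^2}\log T,\ T_1\Big\}+\frac32\Big].
\]
\end{prop}

Proposition~6 of \citet{liu} has $1024$ in place of $384$ and $N\pi^2/3$ in place of $3/2$. In place of $T_1$ it has $\min\{t:\beta(t)\ge256\sigma^2(N+2)/\Delta\}$, which is at least $T_1$.

\section{Related Work}

The algorithms, the quantities $\xi$ and $K^*$, and the form of the bounds are due to \citet{liu}. We know of no other proof of their Exponential Family, sub-Exponential or adaptive bounds. Our Appendix replaces their Appendices F--L, and it keeps two of their ideas. For sub-Exponential rewards, the floor $\lb$ protects a best arm with few pulls. For the adaptive algorithm, either $\hat\Delta_t\ge\Delta/2$ or some arm has been pulled rarely.

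Lemma~\ref{l:chord}(ii) with $\theta=\theta_1$ amounts to evaluating the biased likelihood at the true parameter. This comparison goes back to \citet{kb}. \citet{mete} use it in finite time to bound the index of an optimal policy in a Markov decision process. They then apply a reverse Pinsker inequality, which needs a lower bound on the nonzero transition probabilities. Here the KL term is controlled directly by Chernoff's bound, as in the analysis of KL-UCB \citep{gc}. The counting in Lemma~\ref{l:count} is the standard argument of \citet{auer}.

Bonuses of order $1/n_i$ have also been studied apart from likelihoods. \citet{chen} prove logarithmic regret for a class of power-law bonuses that includes (\ref{e:gindex}), with constant coefficients tuned to the gaps. Absorbing a square-root error into such a bonus, at the price of a constant residual, is the ``quasi-optimism'' of \citet{lee} and \citet{oh}. A discriminant computation plays the same role in \citet{liu}. This step opens our proof of Lemma~\ref{l:bonus}. What shortens the adaptive analysis is that the resulting inequality also gives part (ii), a comparison of pull counts in which $\alpha$ does not appear.

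\section{Concluding Remarks}

The bandit regret bounds of \citet{liu} follow from Chernoff's bound, elementary convexity and the AM--GM inequality. The condition in Proposition~\ref{p:exp} also shows how large the bias should be. Moving the mean from $m$ to $\theta_1$ gains $\alpha(t)(g(\theta_1)-g(m))$ in bias, and it suffices that this gain cover a log-likelihood fluctuation of $4\log t$. Liu et al.\ also propose adaptive schemes for the Bernoulli and exponential indices without proving regret bounds for them. We have not analyzed those schemes.

\appendix
\section*{Appendix}

\section{Proof of Proposition \ref{p:index}}

Up to a term free of $\eta$, we have $\log L(\eta)=\sum_jn_j(\eta_jp_j-F(\eta_j))$. Maximizing each coordinate separately turns (\ref{e:rbmle}) into
\[
n_i\Phi(p_i+\alpha/n_i)+\sum_{j\ne i}n_j\Phi(p_j)=\alpha J_i+\sum_jn_j\Phi(p_j).
\]
The last sum does not depend on $i$. It is almost surely finite, by (\ref{e:chernoff}) with $z\to\infty$ and (\ref{e:DL}) below. \qed

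\section{Proof of Lemma \ref{l:chord}}

When $\Phi(\nu)=\infty$, (i) and (ii) follow from our convention, so assume $\Phi(\nu)<\infty$.

(i) The slope of a chord of a convex function is nondecreasing in each endpoint.

(ii) Substitute $\Phi(\nu+1/k)\ge g(\theta)(\nu+1/k)-F(g(\theta))$ into the definition of $\xi$.

(iii) The slope of a chord is at most that of a supporting line at its right endpoint. So $k>1/(\theta-\nu)$ implies $\xi(k;\nu)\le g(\nu+1/k)<g(\theta)$. \qed

\section{Proof of Lemma \ref{l:count}}

Let $p_{i,n}$ be the mean of the first $n$ rewards of arm $i$, and let $z>0$. Chernoff's bound states that $\Prob(p_{i,n}\ge x)\le e^{-n\Lambda_i(x)}$ for $x\ge\theta_i$. The set $\{x\ge\theta_i:n\Lambda_i(x)>z\}$, if nonempty, is therefore an increasing union of closed half-lines, each containing $p_{i,n}$ with probability at most $e^{-z}$. The same holds to the left of $\theta_i$, so
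\begin{equation}\label{e:chernoff}
\Prob\big(n\Lambda_i(p_{i,n})>z\big)\le2e^{-z}.
\end{equation}
A union bound over $i\le N$ and $n<t$ shows that round $t$ is atypical with probability at most $2Nt^{-3}$. The expected number of atypical rounds is thus at most $\sum_{t>N}2Nt^{-3}\le1/N\le\frac12$.

At most $Q+1$ pulls of arm $a$, the initial pull included, have $n_a\le Q$. By hypothesis, every other pull up to time $T$ occurs in an atypical round. \qed

\section{Proof of Proposition \ref{p:exp}}\label{a:exp}

Taking $\lambda=\eta-g(\theta_i)$ with $\eta\in\mathcal N$ gives $\log\E e^{\lambda X_i}=F(\eta)-F(g(\theta_i))$. Hence
\begin{equation}\label{e:DL}
\Lambda_i(x)\ge D(x,\theta_i)\qquad\text{for all }x.
\end{equation}
Fix a typical round $t\le T$.

\medskip\noindent\textbf{The best arm.} By Lemma~\ref{l:chord}(ii) and (\ref{e:DL}),
\[
J_1\ge g(\theta_1)-\frac{n_1D(p_1,\theta_1)}{\alpha}\ge g(\theta_1)-\frac4{C_\alpha}\ge g(m).
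\]

\noindent\textbf{A suboptimal arm.} Suppose that
\begin{equation}\label{e:Q}
n_a>Q_a:=\max\Big\{\frac4{\Lambda_a(u_a)},\,C_\alpha K^*(v_a,u_a)\Big\}\log T.
\end{equation}
Since the round is typical, the first entry of the maximum forces $p_a<u_a$. The second gives $n_a/\alpha>K^*(v_a,u_a)$. By Lemma~\ref{l:chord}(i),
\[
J_a\le\xi(n_a/\alpha;u_a)<g(v_a)\le g(m)\le J_1,
\]
so $a$ is not pulled. Lemma~\ref{l:count} gives $\E[N_a(T)]\le Q_a+\frac32$, and (\ref{e:DL}) turns this into the stated bound.

\medskip\noindent\textbf{The condition of Liu et al.} Let $\delta=\theta_1-m$, so that $\delta<m-\theta_2$. By parts (iii) and (ii) of Lemma~\ref{l:chord},
\[
K^*(m,\lb)\le K^*(m,\theta_2)\le\frac1\delta,\qquad
D(m,\theta_1)=\delta\big[g(\theta_1)-\xi(1/\delta;m)\big]\le\delta\big[g(\theta_1)-g(m)\big].
\]
Multiplying these gives $D(m,\theta_1)K^*(m,\lb)\le g(\theta_1)-g(m)$. \qed

\section{Proofs of Lemma \ref{l:bonus} and Proposition \ref{p:gauss}}

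Typicality and (\ref{e:rate}), the lower bound on $\alpha$, and the AM--GM inequality give, in turn,
\begin{equation}\label{e:err}
|p_i-\theta_i|\le\sqrt{\frac{8\sigma^2\log t}{n_i}}\le\frac{\sqrt{\Delta b_i}}4\le\frac{\Delta+b_i}8
\qquad\text{for every }i.
\end{equation}
Since $a$ is selected, $p_j+b_j\le p_a+b_a$ for every $j$. By (\ref{e:err}), this implies $8\theta_j+7b_j-\Delta\le8\theta_a+9b_a+\Delta$. As $\Delta\le\Delta_a$, we obtain
\begin{equation}\label{e:linear}
7b_j+6\Delta_a\le9b_a+8\Delta_j.
\end{equation}
Taking $j=1$ gives $b_a\ge2\Delta_a/3$, which is (i). Dividing (\ref{e:linear}) by $7b_a$ and using $b_a\ge2\Delta/3$ gives (ii):
\[
\frac{n_a}{n_j}=\frac{b_j}{b_a}\le\frac{9+12\Delta_j/\Delta}7\le3\max\Big\{1,\frac{\Delta_j}\Delta\Big\}.
\]
Proposition~\ref{p:gauss} follows from (i) and Lemma~\ref{l:count} with $Q=3C_\alpha\log T/(4\Delta_a)$. \qed

\section{Proof of Proposition \ref{p:subexp}}

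The right side of (\ref{e:rate}) is strictly increasing in $x$ and equals $4/h$ at $x=\varepsilon\Delta/2$. We first show that $J_1\ge g(m)$ in every typical round. If $p_1\ge m$, then $J_1\ge\xi(n_1/\alpha;m)\ge g(m)$ by Lemma~\ref{l:chord}. If $p_1<m$, then $\Lambda_1(p_1)>4/h$, so $n_1<h\log t\le\alpha K^*(m,\lb)$. Since $p_1\ge\lb$, this gives $J_1\ge\xi(n_1/\alpha;\lb)\ge g(m)$.

The argument for a suboptimal arm in Appendix~\ref{a:exp} now gives $\E[N_a(T)]\le Q_a+\frac32$, because up to that point it does not use the form of the reward distribution. The maximum in (\ref{e:Q}) equals its second entry, since
\[
4/\Lambda_a(u_a)\le h\le C_\alpha K^*(m,\lb)\le C_\alpha K^*(v_a,u_a).
\]
This proves the bound. \qed

\section{Proof of Proposition \ref{p:adapt}}

Suppose that $a\ne1$ is pulled in a typical round $t\le T$. If $t<T_1$, then $n_a<T_1$. By Lemma~\ref{l:count}, it therefore suffices to show that $t\ge T_1$ implies
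\begin{equation}\label{e:goal}
n_a\le384\sigma^2(N+2)\log t/\Delta^2.
\end{equation}
Since $N+2\ge4$, typicality and (\ref{e:rate}) give $|p_i-\theta_i|\le r_i$, that is, $L_i\le\theta_i\le U_i$ for all $i$. Hence $\hat\Delta_t\le\Delta$. Together with $t\ge T_1$, this gives $\alpha\ge(256\sigma^2/\Delta)\log t$, so Lemma~\ref{l:bonus} applies.

\begin{itemize}
\item \textbf{Case 1:} $\hat\Delta_t\ge\Delta/2$. Then $\alpha\le(512\sigma^2/\Delta)\log t$, and Lemma~\ref{l:bonus}(i) gives $n_a\le384\sigma^2\log t/\Delta^2$.

\item \textbf{Case 2:} $\hat\Delta_t<\Delta/2$. Then some $j\ne1$ satisfies
\[
\Delta_j/2>L_1-U_j\ge\Delta_j-2r_1-2r_j.
\]
So $r_k>\Delta_j/8$ for some $k\in\{1,j\}$, which means $n_k<128\sigma^2(N+2)\log t/\Delta_j^2$. Since $\Delta_k\le\Delta_j$ and $\Delta\le\Delta_j$, Lemma~\ref{l:bonus}(ii) gives
\[
n_a\le\frac{3\Delta_j}{\Delta}\,n_k\le\frac{384\sigma^2(N+2)\log t}{\Delta\Delta_j}.
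\]
\end{itemize}
In both cases (\ref{e:goal}) holds. \qed

\begin{remark}
Appendix~L of \citet{liu} works with $256\sigma^2(N+2)/\hat\Delta_t$ in place of the $256\sigma^2/\hat\Delta_t$ in their algorithm. Proposition~\ref{p:adapt} holds for that variant too. The only change is a factor $N+2$ in Case~1, which (\ref{e:goal}) allows.
\end{remark}

\end{document}
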